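# Minimax rates for semiparametric bigraphical models with transformations of unknown direction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the nonparanormal bigraphical model, each entry of a $p\times q$ matrix has its own unknown monotone transformation. We determine how well the row precision matrix can be estimated from $n$ replicates when each transformation may be increasing or decreasing. The matrix is identifiable up to sign changes of the row variables, and our losses ignore these changes. Suppose that the eigenvalues are bounded above and below, that the row graph has at most $s$ edges, and that $m=\min(s,p)$ is large. If $\log(pq)\le m$, $n\ge 24m$ and $nq\ge s\log(\mathrm ep^2/s)$, the minimax squared Frobenius error has order
$$
\frac{s\log(\mathrm ep^2/s)}{nq}+\frac{m}{n\log(mq)}\log\Big\{1+\frac{m}{\log(mq)}\Big\}.
$$
The second term arises from the signs of long cycles and decreases only logarithmically in $q$. For bounded degree and large $p$, we show that all the columns together give the same spectral norm rate as one column if $\log q\le p^{1/2}$ and $n\ge\log p$. The threshold for graph recovery is $n^{-1/2}(\log p/q)^{1/4}$ if $q/\log p$ and $n/\log q$ are large.

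*Some key words*: Bigraphical model; Gaussian copula; Girth; Minimax lower bound; Signed graph.

## 1. INTRODUCTION

A Kronecker product covariance allows the columns of a data matrix to act as additional samples for the rows. In the Gaussian bigraphical model, a row precision matrix can therefore be estimated with effective sample size $nq$ (Leng & Tang, 2012; Zhou, 2014). Ning & Liu (2013) introduced the nonparanormal bigraphical model, in which the data become matrix-normal after entrywise monotone transformations. Their bound on the squared Frobenius error is of order
$$
\frac{(s_1s_2+ps_2+qs_1)\log(pq)}{nq},\tag{1}
$$
where $s_1$ and $s_2$ count the nonzero off-diagonal entries of the row and column precision matrices. This is never smaller than $s_1\log(pq)/n$, so it shows no benefit from having many columns.

Their definition asks only that the transformations be monotone, whereas their analysis treats them as increasing. For vector data the distinction is harmless, since reversing a variable changes neither the graph nor the sizes of the partial correlations. For matrix data it matters, because a variable may be reversed in some columns and not in others. Such reversals occur in source-reconstructed magnetoencephalography, where the polarity of each region is arbitrary in each subject (Vidaurre et al., 2018).

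In this paper, we find how far (1) can be improved when the directions are unknown. For $p=q$ and $p^{1/2}\le s_1=s_2\le p$, in the sample size regime of Ning & Liu (2013), exactly one factor of $\log p$ can be removed. More generally, Theorem 1 gives the minimax Frobenius rate under the conditions in the summary, which allow exponentially many columns. Theorems 2 and 3 treat the spectral norm and graph recovery for bounded degree. The lower bounds hold even for linear transformations. They do not apply to the submodel in which all directions are known.

The closest work we know is that of Urschel et al. (2017) on determinantal point processes, whose kernels are also identifiable only up to sign changes. They assume a minimum size for the nonzero entries and show that learning all signs needs a sample size exponential in the length of certain cycles. They leave open what can be learned from smaller samples. We study this regime in our model, with no minimum size assumption, and identify the order of the error that remains. Our problem is also related to multi-reference alignment (Bandeira et al., 2020), with sign changes in place of cyclic shifts.

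Our lower bound uses graphs of large girth and the high-temperature expansion of the Ising model. The upper bound combines averages over paths, as in Abbe et al. (2018), with region growing, as in Garg et al. (1996). The main new step is an equation that controls both the variance of the path averages and the weight of the edges cut by region growing. It is an exponential analogue of the graph eikonal equation of Calder & Ettehad (2022).

## 2. BACKGROUND

### 2·1. *Notation*

We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm s}$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms, and $\mathrm{TV}$ for total variation distance. A sign matrix $D$ is a diagonal matrix with entries $\pm1$, and $DAD$ is called a switching of $A$. Fix $\kappa\ge3$. The positive constants $c,C,C_0,C_1,\ldots$ depend only on $\kappa$ and, in Theorems 2 and 3, on the degree bound $d$. The values of $c$ and $C$ may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

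### 2·2. *Two inequalities*

Let $S$ be a centred random vector such that $\mathrm{pr}\{|\varphi(S)-E\varphi(S)|>t\}\le2\exp(-t^2/C)$ for every convex 1-Lipschitz $\varphi$ and $t>0$. Theorem 2.3 of Adamczak (2015) gives, for every matrix $M$ and $t>0$,
$$
\mathrm{pr}\{|S^{\rm T}MS-E(S^{\rm T}MS)|>C(t^{1/2}\|M\|_{\rm F}+t\|M\|_{\rm s})\}\le2\mathrm e^{-t}.\tag{2}
$$

Let $\zeta_1,\ldots,\zeta_b$ be disjoint blocks of a centred Gaussian vector whose covariance is at most $\kappa^2$ times its block-diagonal part. Theorem 1 of Chen et al. (2015) states that $E\prod_jg_j(\zeta_j)\le\prod_j[E\{g_j(\zeta_j)^{\kappa^2}\}]^{1/\kappa^2}$ for nonnegative $g_j$. Apply this with $g_j=\exp(tG_j)$, where $G_j$ is a bounded function of $\zeta_j$. Letting $t\to0$, or using Hoeffding's lemma, gives respectively
$$
\mathrm{var}\Big(\sum_jG_j\Big)\le\kappa^2\sum_j\mathrm{var}(G_j),\qquad
\mathrm{pr}\Big\{\Big|\frac1b\sum_j(G_j-EG_j)\Big|\ge t\Big\}\le2\mathrm e^{-2bt^2/\kappa^2},\tag{3}
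$$
the latter when $0\le G_j\le1$.

## 3. NONPARANORMAL BIGRAPHICAL MODEL WITH UNKNOWN DIRECTIONS

### 3·1. *Definition and identifiability*

We observe independent copies $X_1,\ldots,X_n$ of a $p\times q$ matrix $X$ such that
$$
\mathrm{vec}[\{f_{jk}(X_{jk})\}]\sim N_{pq}(0,V\otimes U).
$$
Each $f_{jk}$ is strictly increasing or strictly decreasing, and $U$ and $V$ are correlation matrices with eigenvalues in $[1/\kappa,\kappa]$. The target is $A=U^{-1}$, whose nonzero off-diagonal entries define the row graph. Results for $V^{-1}$ follow by transposition.

Let $\mathcal A(s)$ be the set of such $A$ with at most $s\le p(p-1)/2$ edges, and $\mathcal A^d$ the set with maximum degree at most $d$. Every supremum of a risk below is also taken over $V$ and $f$.

Reversing all transformations in a row switches $A$ without changing the data. Conversely, the Kendall's tau matrix of any one column determines $A$ up to switching. We therefore use the loss
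$$
\Delta_{\rm F}(A,A')=\min_D\|A-DA'D\|_{\rm F},
$$
and define $\Delta_{\rm s}$ and $\Delta_{\max}$ similarly. We also put
$$
m=\min(s,p),\quad \eta=s\log(\mathrm ep^2/s),\quad L=\log(mq),\quad \psi(x)=x\log(1+x).
$$

### 3·2. *Estimation*

Let $N=\lfloor n/6\rfloor$, and let $S_{ik}$ be the $k$th column of $\mathrm{sign}(X_{2i}-X_{2i-1})$ for $i=1,\ldots,3N$. Let $D_k$ record the directions in column $k$. The matrix $\hat T_k=(3N)^{-1}\sum_iS_{ik}S_{ik}^{\rm T}$ has mean $T(D_kAD_k)=D_kT(A)D_k$, where $T(A)=(2/\pi)\arcsin(A^{-1})$ entrywise.

The power series of $(2/\pi)\arcsin$ has nonnegative coefficients summing to one, so Schur's inequality for Hadamard products gives $\|T(A)\|_{\rm s}\le\kappa$. Off-diagonal entries of $U$ are at most $1-1/\kappa$ in size, so
$$
\|T(A)-T(A')\|_{\rm F}\asymp\|A-A'\|_{\rm F}\qquad(A,A'\in\mathcal A(s)).\tag{4}
$$

Let $Y_k$ be the array $(S_{1k},\ldots,S_{3N,k})$ with each row multiplied by its first entry. Its law $Q_A$ does not depend on $k$, $V$ or $f$, and is unchanged when $A$ is switched. Let $\hat Q$ be the empirical law of $Y_1,\ldots,Y_q$. The estimator is as follows.

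*Step* 1. Put $\delta^2=\eta/(nq)+m/n$, and fix a maximal subset of $\mathcal A(s)$ that is $\delta$-separated in Frobenius norm. Minimize $\sum_k\|\hat T_k-T(D_k'A'D_k')\|_{\rm F}^2$ over $A'$ in this subset and sign matrices $D_k'$. Call the minimizing matrix $\tilde A$.

*Step* 2. Put $\theta=C_2\psi(m/L)/m$, where $C_2$ is a large constant. If $q\le m^{12}$ or $\theta>1$, return $\hat A=\tilde A$.

*Step* 3. Otherwise fix a maximal $(nq)^{-1/2}$-separated subset of $\mathcal A(s)$. Let $\mathcal C$ consist of its members with $\Delta_{\rm F}(A',\tilde A)\le(qm/n)^{1/2}$.

*Step* 4. Return the $\hat A\in\mathcal C$ that minimizes $\max_{\mathcal E}|Q_{\hat A}(\mathcal E)-\hat Q(\mathcal E)|$, where $\mathcal E$ ranges over the sets $\{y:Q_{A'}(y)>Q_{A''}(y)\}$ with $A',A''\in\mathcal C$.

Step 4 is the minimum distance method of Yatracos (1985). The procedure uses exhaustive search and serves only to establish the rate.

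## 4. MINIMAX PROPERTIES

Let $C_0$ be a sufficiently large constant.

*Condition* 1. The dimensions satisfy $m\ge C_0$ and $\log(pq)\le m$.

*Condition* 2. The sample size satisfies $n\ge24m$ and $nq\ge\eta$.

Condition 2 holds eventually whenever (1), with $s_1=2s$, tends to zero. All proofs are in the Appendix.

THEOREM 1. *Under Conditions 1 and 2,*
$$
\inf_{\hat A}\sup_{A\in\mathcal A(s)}E\{\Delta_{\rm F}^2(\hat A,A)\}\asymp\frac{\eta}{nq}+\frac1n\,\psi\Big(\frac mL\Big).
$$
*The estimator of §3·2 attains this rate. The lower bound already holds when $V=I_q$ and all transformations are linear.*

*Remark* 1. Let $p=q$, $s_1=s_2=2s$ and $p^{1/2}\le2s\le p$. Then (1) has order $s\log p/n$, and the minimax risk has order $s/n$. The corresponding Gaussian rate of Zhou (2014) is $s\log p/(np)$. Unknown directions therefore cost a factor of order $p/\log p$, even though the loss ignores switching.

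*Remark* 2. If $\log q\le m^{1/2}$, the second term has order $(m/n)\log m/\log(mq)$. Squaring the number of columns reduces this expression by at most a factor of two.

The second term is determined by the next two propositions. The first supplies a hard pair of matrices, and the second shows that no pair is essentially harder.

PROPOSITION 1. *Under Conditions 1 and 2, there are $A,A'\in\mathcal A(s)$ with the same graph, of maximum degree at most three, such that $\Delta_{\rm F}^2(A,A')\ge c\,\psi(m/L)/n$. For $V=I_q$ and suitable linear transformations with independent uniform directions, the two laws of the complete data are within total variation distance $1/2$.*

PROPOSITION 2. *Let $n\ge24m$ and $1/m\le\theta\le1$. There is a constant $C_1$ such that, for all $A,A'\in\mathcal A(s)$,*
$$
\mathrm{TV}(Q_A,Q_{A'})\le\exp\{-C_1\theta^{-1}\log(1+\theta m)\}\quad\Longrightarrow\quad\Delta_{\rm F}^2(A,A')\le C\theta m/n.
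$$

*Remark* 3. The quantity $\psi(m/L)$ also arises as the order of the largest number of independent cycles in a graph with $m$ edges and girth at least $L$; see Bollobás & Szemerédi (2002). Proposition 2 needs more than this combinatorial fact. The matrix $T(A)$ can be dense, and many weak paths can together be informative.

In the stronger norms, the additional columns do not improve the rate at all.

THEOREM 2. *Let $d\ge2$, $p\ge C_0$, $n\ge\log p$ and $\log q\le p^{1/2}$. For $\Delta=\Delta_{\rm s}$ or $\Delta=\Delta_{\max}$,*
$$
\inf_{\hat A}\sup_{A\in\mathcal A^d}E\{\Delta^2(\hat A,A)\}\asymp\frac{\log p}{n}.
$$
*The rate is attained using only the first column.*

*Remark* 4. These are worst-case results over $V$. Strong correlations between columns can reveal their relative directions, and we do not determine the risk for each fixed $V$.

## 5. EXTENSION TO GRAPH RECOVERY

Recovering the graph does not require the signs of long cycles, and here the columns help at a polynomial rate. Let $\mathcal A^d(\lambda)$ consist of the members of $\mathcal A^d$ whose nonzero off-diagonal entries have size at least $\lambda$.

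THEOREM 3. *Let $d\ge1$, $p\ge C_0$, $q\ge C_0\log p$ and $n\ge C_0\log q$, and put $\lambda_*=n^{-1/2}(\log p/q)^{1/4}$. If $\lambda\ge C\lambda_*$, there is a procedure that recovers the row graph with probability at least $1-1/p$, uniformly over $\mathcal A^d(\lambda)$, $V$ and $f$. If $\lambda\le c\lambda_*$, every procedure has worst-case error probability at least $1/4$.*

## APPENDIX

### *Proof of Proposition* 1

Take a graph on $\{1,\ldots,p\}$, a number $\rho>0$ and signs $J_{uv}$ on the edges. Let $K_J$ have unit diagonal, entries $-\rho J_{uv}$ on the edges, and zeros elsewhere. Suppose that $\|K_J-I_p\|_{\rm s}\le1/2$. Then $\Lambda=\mathrm{diag}(K_J^{-1})$ has entries in $[1,2]$, and $A_J=\Lambda^{1/2}K_J\Lambda^{1/2}$ is an inverse correlation matrix with eigenvalues in $[1/2,3]$. Its entries on edges have size at least $\rho$ and sign $-J_{uv}$. Independent columns with laws $N(0,D_kK_J^{-1}D_k)$ follow our model with $A=A_J$, $V=I_q$ and linear transformations.

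Let $P_J$ be the law of $n$ independent $N(0,K_J^{-1})$ vectors. Let $\bar P_J$ be their law after all are multiplied by one uniform sign matrix. Call an edge set even if it gives every vertex even degree.

LEMMA A1. *Suppose that the maximum degree is at most three and $\rho\le1/6$. Put $\beta=n^{1/2}\rho$ and $\gamma=E\tanh(312\beta^2+14\beta|\xi|)$, where $\xi\sim N(0,1)$. Then, for all $J$ and $J'$,*
$$
\mathrm{TV}(\bar P_J,\bar P_{J'})\le2\sum_{H\ne\emptyset,\ H\ \mathrm{even}}\big(\gamma^{|H|/8}+\mathrm e^{-3n|H|/4}\big).
$$

*Proof.* Let $x_u\in\mathbb R^n$ hold the observations at vertex $u$, and put $y_{uv}=\rho x_u^{\rm T}x_v$. The density of $P_J$ is proportional to $\phi(x)\prod_{uv}\cosh(y_{uv})(1+J_{uv}\tanh y_{uv})$, where $\phi$ is the standard normal density and the product is over edges.

Let $\nu$ have density proportional to $\phi(x)\prod_{uv}\cosh y_{uv}$. Expanding the product shows that $\nu$ is a mixture of the laws $P_{J''}$. Averaging the density of $P_J$ over vertex signs removes all edge sets that are not even, so
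$$
\frac{d\bar P_J}{d\nu}=\frac{1+R_J}{1+E_\nu R_J},\qquad R_J=\sum_{H\ne\emptyset,\ H\ \mathrm{even}}\ \prod_{uv\in H}J_{uv}\tanh y_{uv}.
$$
Hence $\mathrm{TV}(\bar P_J,\nu)\le(|E_\nu R_J|+E_\nu|R_J|)/2\le E_\nu|R_J|$. It remains to bound $E\prod_{uv\in H}|\tanh y_{uv}|$ under an arbitrary $P_{J''}$.

The set $H$ is a union of vertex-disjoint cycles and has $|H|$ vertices. Choose among them a set $I$ that is independent in the whole graph, with $|I|\ge|H|/4$. For $u\in I$, let $a_u^2$ be the sum of $\|x_v\|_2^2$ over the neighbours of $u$. Since $\|K_{J''}^{-1}\|_{\rm s}\le2$, the sum $\sum_{u\in I}a_u^2$ is stochastically at most $6\chi^2_{3n|I|}$. As $\mathrm{pr}(\chi_k^2>5k)\le\mathrm e^{-k}$, with probability at least $1-\mathrm e^{-3n|I|}$ at least half of the $u\in I$ have $a_u^2\le180n$.

Condition on the observations outside $I$. The vectors $x_u$, $u\in I$, are then independent, with laws $N(\rho\sum_vJ''_{uv}x_v,I_n)$. Choose one edge $uv\in H$ at each $u\in I$. If $a_u^2\le180n$, then $y_{uv}$ is conditionally normal with standard deviation at most $\rho a_u\le14\beta$ and absolute mean at most $3^{1/2}\rho^2a_u^2\le312\beta^2$. Each such edge contributes a factor of at most $\gamma$, and all other factors are at most one. □

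Choose an absolute $\beta>0$ with $\gamma^{1/8}\le\mathrm e^{-6}$. As $n$ is large, $\rho\le1/6$, and each summand in Lemma A1 is at most $\mathrm e^{-5|H|}$. Suppose that the graph has at most $m$ non-isolated vertices and girth at least $L$. It has at most $m2^\ell$ cycles of length $\ell$, so
$$
\sum_{H\ne\emptyset,\ H\ \mathrm{even}}\mathrm e^{-5|H|}\le\exp\Big(m\sum_{\ell\ge L}2^\ell\mathrm e^{-5\ell}\Big)-1\le4m\mathrm e^{-4L}.
$$
For $q$ independent columns, any two signings are therefore within total variation distance $8mq\,\mathrm e^{-4L}\le1/2$.

We now find such a graph with at most $m$ edges, and a signing $J$ that keeps at least $c\psi(m/L)$ negative edges under every switching. Comparing $J$ with the all-positive signing then gives $\Delta_{\rm F}^2\ge c\rho^2\psi(m/L)$, as required.

Put $x=m/L\ge1$. If $x<\mathrm e^6$, take an $m$-cycle with one negative edge. Otherwise let $g=\lfloor\log x\rfloor\le L$. Erdős & Sachs (1963) showed that there is a cubic graph of girth at least $g$ on at most $2^{g+1}$ vertices. Replace each edge by a path of length $\lceil L/g\rceil\le2L/g$. The result has girth at least $L$ and at most $6L2^g/g\le m$ edges. Take as many disjoint copies as fit within $m$ edges. Together they have at least $m/2$ edges and at most $m$ vertices. The underlying cubic graph thus has $k\ge mg/(4L)$ edges and $2k/3$ vertices.

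The number of signings of this cubic graph that can be switched to have at most $k/20$ negative edges is at most
$$
2^{2k/3}\sum_{j\le k/20}\binom kj\le2^{2k/3+0.29k}<2^k.
$$
Choose any other signing, and place each sign on one edge of the corresponding path, leaving the remaining edges positive. The product of signs along a path is unaffected by switching its interior vertices. Every switching therefore leaves more than $k/20\ge c\psi(x)$ negative edges. □

### *Proof of Proposition* 2

We need three lemmas. The first uses a Gaussian decomposition that Barber & Kolar (2018) applied to sign vectors.

LEMMA A2. *Inequality (2) holds for the vector $S$ obtained by stacking all the $S_{ik}$.*

*Proof.* We have $S=\mathrm{sign}(\zeta)$, where $\zeta$ is centred Gaussian with covariance eigenvalues in $[\kappa^{-2},\kappa^2]$. Write $\zeta=W+\xi/\kappa$, with $W$ Gaussian and $\xi$ an independent standard normal vector. Let $\varphi$ be convex and 1-Lipschitz.

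Given $W$, the signs are independent. By the convex concentration inequality for independent bounded variables (Talagrand, 1995), $\varphi(S)$ is conditionally sub-Gaussian about $g(W)=E\{\varphi(S)\mid W\}$, with an absolute constant. Differentiating the density of $\xi$ gives $\nabla g(w)=\kappa\,\mathrm{cov}\{\varphi(S),\xi\mid W=w\}$, whose norm is at most $C$. Gaussian concentration for $g(W)$ now verifies the hypothesis of (2). □

In particular, the vector of products $(S_{ik})_u(S_{ik})_v$, $u<v$, has covariance at most $CI$. Choose $a=(cN)^{1/2}$ so that $a$ times this vector has covariance at most $(N/\mathrm e)I$. Consider $N$ sign vectors from one column, with second moment matrix $T$. Let $W_1,\ldots,W_N$ be their scaled product vectors, with mean $\Theta=(aT_{uv})_{u<v}$.

For a polynomial $F$ of degree at most $N$ in variables $(y_{uv})_{u<v}$, define $\hat F$ as follows. Replace each monomial $y_{e_1}\cdots y_{e_j}$ by the average of $W_{i_1e_1}\cdots W_{i_je_j}$ over distinct $i_1,\ldots,i_j$.

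LEMMA A3. *We have $E\hat F=F(\Theta)$ and*
$$
E\hat F^2\le\sum_{j\ge0}\|\nabla^jF(\Theta)\|_{\rm F}^2/j!.\tag{A1}
$$
*If $F$ is multilinear, the right side equals $E\{F(\Theta+\xi)^2\}$, where $\xi$ is standard normal.*

*Proof.* Put $F_j=\nabla^jF(\Theta)/j!$. Expanding about $\Theta$ gives
$$
\hat F=\sum_j\binom Nj^{-1}\sum_{i_1<\cdots<i_j}\langle F_j,(W_{i_1}-\Theta)\otimes\cdots\otimes(W_{i_j}-\Theta)\rangle.
$$
Terms with different index sets are orthogonal. Hence $E\hat F^2\le\sum_j\binom Nj^{-1}(N/\mathrm e)^j\|F_j\|_{\rm F}^2$, and (A1) follows from $j!\binom Nj\ge(N/\mathrm e)^j$. The last assertion follows from the orthonormality of products of distinct coordinates of $\xi$. □

LEMMA A4. *Let $w_{uv}=w_{vu}\ge0$ be weights on a set of at most $r$ vertices, and let $0<\theta\le1$. There is a partition of the vertices such that the pairs joining different parts have total weight at most $\theta r$. Each part has a root $o$ and a function $h$ with $h(o)=0$,*
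$$
0\le h\le h^*=48\theta^{-1}\log\{1+(3\theta r)^{1/2}\},
$$
*and, summing over $u$ in that part,*
$$
\sum_uw_{uv}\{\mathrm e^{h(v)-h(u)}-1\}_+=1\qquad(v\ne o).\tag{A2}
$$

*Proof.* Choose any vertex $o$, restrict attention to its connected component, and set $h(o)=0$. Suppose that $h$ has been defined on a set $O$. For each neighbour $v$ outside $O$, solve $\sum_{u\in O}w_{uv}\{\mathrm e^{t-h(u)}-1\}_+=1$ for $t$. Add a vertex with the smallest solution, and give it that value. The assigned values are nondecreasing, so later vertices do not affect earlier equations. Thus (A2) holds throughout the component.

Let $O_t=\{v:h(v)\le t\}$. Put $b_v(t)=\sum_{u\in O_t}w_{uv}$ for $t<h(v)$, and $b_v(t)=0$ otherwise. Then $b=\sum_vb_v$ is the weight leaving $O_t$. Equation (A2) reads
$$
\int_0^{h(v)}b_v(t)\mathrm e^{h(v)-t}\,dt=1.
$$
Consequently $\int_0^tb_v$ and $\int_0^tb_v^{1/2}$ are both at most $\exp[-\{h(v)-t\}_+/2]$, the latter by the Cauchy–Schwarz inequality. Define
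$$
z(t)=\sum_v\mathrm e^{-\{h(v)-t\}_+/2},\qquad y(t)=z(t)+\sum_v\int_0^t(b_v+b_v^{1/2}).
$$
These functions are absolutely continuous and satisfy $1\le z\le y\le3z\le3r$. Almost everywhere,
$$
y'\ge(z-|O_t|)/2+b+b^{1/2}.
$$

Let $t_0$ be the first time at which $b\le\theta|O_t|$; it exists because $b$ eventually vanishes. For $t<t_0$, either $|O_t|\ge z/2$ and $b\ge\theta z/2$, or $|O_t|<z/2$ and $y'\ge z/4$. In both cases
$$
y'\ge\{\theta z+(\theta z)^{1/2}\}/8\ge\{\theta y+(\theta y)^{1/2}\}/24.
$$
The derivative of $\log\{1+(\theta y)^{1/2}\}$ is therefore at least $\theta/48$, which gives $t_0\le h^*$.

Take $O_{t_0}$ as one part, delete it and repeat. Equation (A2) holds within the part because it involves only vertices with smaller $h$. Each deletion cuts weight at most $\theta$ times the size of the part. □

We now prove the proposition. Put $\epsilon=\mathrm{TV}(Q_A,Q_{A'})$, $\Theta=aT(A)$ and $\Theta'=aT(A')$. All their nonzero off-diagonal entries lie within a set of at most $r=4m\le N$ vertices, to which we restrict attention. Since $\theta m\ge1$ and $\theta^{-1}\log(1+\theta m)\ge\log(1+m)$, a large $C_1$ ensures that
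$$
2\epsilon^{1/4}\le r^{-2},\qquad4\epsilon\,\mathrm e^{4+2h^*}(4+r^2)<1.\tag{A3}
$$

Split the $3N$ sign vectors of a column into three groups of size $N$, indicated by superscripts. A statistic $G$ that is invariant under row sign changes is a function of $Y_k$. Its moments may therefore be computed as if all directions were increasing. Writing $E$ and $E'$ for expectations under $Q_A$ and $Q_{A'}$, the Cauchy–Schwarz inequality gives
$$
(EG-E'G)^2\le2\epsilon(EG^2+E'G^2).\tag{A4}
$$

*Magnitudes.* Take $G=\hat y_{uv}^{(1)}\hat y_{uv}^{(2)}-\Theta_{uv}^2$. Its two means are $0$ and $\Theta_{uv}'^2-\Theta_{uv}^2$. By Lemma A3, its variances are at most $2\Theta_{uv}^2+1$ and $2\Theta_{uv}'^2+1$. Thus (A4) gives
$$
(\Theta_{uv}'^2-\Theta_{uv}^2)^2\le8\epsilon(\Theta_{uv}^2+\Theta_{uv}'^2+1).
$$
Considering separately whether $|\Theta_{uv}|+|\Theta'_{uv}|$ exceeds one, we obtain
$$
\big||\Theta'_{uv}|-|\Theta_{uv}|\big|\le2\epsilon^{1/4}\le r^{-2}.\tag{A5}
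$$

*Path averages.* Apply Lemma A4 with $w_{uv}=\Theta_{uv}^2$ if $|\Theta_{uv}|\ge1/r$, and $w_{uv}=0$ otherwise. Within a part, put $\pi_{vu}=w_{uv}\{\mathrm e^{h(v)-h(u)}-1\}_+$, so that $\sum_u\pi_{vu}=1$ for $v\ne o$. Define
$$
F_o=1,\qquad F_v(y)=\sum_{u:\,\pi_{vu}>0}\pi_{vu}\frac{y_{uv}}{\Theta_{uv}}F_u(y).
$$
Every monomial of $F_v$ follows a path from $o$ to $v$ along which $h$ strictly increases. Hence $F_v$ is multilinear, has degree less than $r$ and satisfies $F_v(\Theta)=1$. Changing row signs by $\sigma$ multiplies $\hat F_v$ by $\sigma_o\sigma_v$.

Let $M_v=E\{F_v(\Theta+\xi)^2\}$. The polynomials $F_u$ in the recursion contain no edge at $v$, so they are independent of the variables $\xi_{uv}$. Jensen's inequality and induction give
$$
M_v\le\sum_{u:\,\pi_{vu}>0}\pi_{vu}\Big(1+\frac{\pi_{vu}}{w_{uv}}\Big)M_u=\sum_u\pi_{vu}\mathrm e^{h(v)-h(u)}M_u\le\mathrm e^{h(v)}.
$$
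By (A5), $|\Theta'_{uv}/\Theta_{uv}|\le1+1/r$ whenever $w_{uv}>0$. Also, $F_v$ has nonnegative coefficients in the variables $y_{uv}/\Theta_{uv}$. Each of its derivatives at $\Theta'$ is therefore at most $(1+1/r)^r\le\mathrm e$ times as large in absolute value as at $\Theta$. By Lemma A3, the second moment of $\hat F_v$ is at most $\mathrm e^{2+h^*}$ under both parameters.

*Signs.* For $u$ and $v$ in the same part with $w_{uv}>0$, the statistic
$$
G=\hat F_u^{(1)}\hat F_v^{(2)}\hat y_{uv}^{(3)}/\Theta_{uv}
$$
is invariant. Both its second moments are at most $\mathrm e^{4+2h^*}(4+r^2)$, and $EG=1$. By (A3) and (A4),
$$
E'G=F_u(\Theta')F_v(\Theta')\Theta'_{uv}/\Theta_{uv}>0.
$$
Let $\sigma_v$ be the sign of $F_v(\Theta')$. Then $\sigma_u\sigma_v\Theta'_{uv}$ and $\Theta_{uv}$ have the same sign for every such pair. Over all remaining pairs, the sum of $\Theta_{uv}^2$ is at most $\theta r+1$. With (A5), this gives
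$$
\sum_{u<v}(\Theta_{uv}-\sigma_u\sigma_v\Theta'_{uv})^2\le8(\theta r+1)+1\le C\theta m.
$$
Dividing by $a^2\asymp n$ and using (4) completes the proof. □

### *Proof of Theorem* 1

*Lower bound.* Proposition 1 and Le Cam's inequality give the lower bound $c\psi(m/L)/n$.

For the other term, put $s'=\lfloor s/8\rfloor$. By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there are at least $\mathrm e^{c\eta}$ graphs with $s'$ edges, any two of which differ in at least $s'/2$ edges. Form $A_J$ on each, with all signs positive and $\rho^2=c'\eta/(snq)$. For small $c'$, Condition 2 gives $\|K_J-I_p\|_{\rm F}\le1/2$. Switching preserves supports, so these matrices satisfy $\Delta_{\rm F}^2\ge s'\rho^2$ pairwise. With $V=I_q$ and increasing transformations, the Kullback–Leibler divergences are at most $Cnqs\rho^2=Cc'\eta$. Fano's inequality gives the lower bound $c\eta/(nq)$.

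*Upper bound for Step* 1. Let $\tau=\{T(D_kAD_k)\}_{k\le q}$, regarded as a Euclidean vector. Let $\hat\tau$ be the fitted candidate and $\tau_0$ the candidate nearest to $\tau$. By (4), $\|\tau_0-\tau\|\le C\delta q^{1/2}$, and by minimality
$$
\|\hat\tau-\tau\|^2\le\|\tau_0-\tau\|^2+2\langle\hat\tau-\tau_0,(\hat T_k)_k-\tau\rangle.\tag{A6}
$$

There are at most $\mathrm e^\eta$ graphs. Each has at most $2m$ non-isolated vertices, and hence at most $2^{2mq}$ relevant choices of signs. Given the graph and signs, $A'$ lies in an affine space of dimension at most $3s$. By (4) and a volume comparison, the logarithm of the number of candidates within distance $j\delta q^{1/2}$ of $\tau$ is at most
$$
\eta+2mq+3s\log(Cj)\le Cjnq\delta^2.
$$

For each such candidate, the inner product in (A6) is a centred quadratic form in $S$. Its matrix is block diagonal, with Frobenius norm at most $Cj\delta(q/n)^{1/2}$ and spectral norm at most $C/n$. Apply Lemma A2 with $t$ a large multiple of $jnq\delta^2$. With probability at least $1-2\mathrm e^{-j}$, the right side of (A6) is at most $Cj^{3/2}q\delta^2$ for all these candidates.

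For $j$ above a constant, this excludes $j-1\le\|\hat\tau-\tau\|/(\delta q^{1/2})<j$. By (4), $\Delta_{\rm F}(\tilde A,A)\le Cq^{-1/2}\|\hat\tau-\tau\|$, so summing over $j$ yields
$$
E\{\Delta_{\rm F}^4(\tilde A,A)\}\le C\delta^4.\tag{A7}
$$
If $q\le m^{12}$ or $\theta>1$, then $\psi(m/L)\ge cm$, and (A7) proves the upper bound.

*Upper bound for Steps* 3 *and* 4. Now $q>m^{12}$ and $\theta\le1$. Since $s\le m^2$ and $\log p\le m$, we have $\eta\le3m^3$ and $\delta^2\le2m/n$. Put $R=(qm/n)^{1/2}$. By (A7), $\Delta_{\rm F}(\tilde A,A)\le R/2$ except with probability $Cq^{-2}$.

On this event, $\mathcal C$ contains a matrix $A^*$ with $\|A^*-A\|_{\rm F}\le(nq)^{-1/2}$. Pinsker's inequality for the latent Gaussian sample gives $\mathrm{TV}(Q_{A^*},Q_A)\le Cq^{-1/2}$. Moreover, $\mathcal C$ lies in the nonrandom set $\mathcal C_0$ of net points with $\Delta_{\rm F}(A',A)\le2R$, and
$$
\log|\mathcal C_0|\le\eta+2m+3s\log(1+4qm^{1/2})\le Cm^3.
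$$

The eigenvalue bounds on $V$ make (3) applicable to disjoint groups of columns. Since $q^{1/3}\ge m^4$, except with probability $q^{-2}$ we have $|\hat Q(\mathcal E)-Q_A(\mathcal E)|\le q^{-1/3}$ for all sets $\mathcal E$ defined by pairs in $\mathcal C_0$. One of these sets attains $\mathrm{TV}(Q_{\hat A},Q_{A^*})$. The definition of $\hat A$ therefore gives
$$
\mathrm{TV}(Q_{\hat A},Q_A)\le3\,\mathrm{TV}(Q_{A^*},Q_A)+2q^{-1/3}\le q^{-1/4}\le\mathrm e^{-L/5}.
$$

With $x=m/L\ge1$ and $C_2$ large, we have $\theta m=C_2\psi(x)\ge1$ and $1+\theta m\le C_2(1+x)^2$. Hence
$$
\theta^{-1}\log(1+\theta m)\le L(2+\log_2C_2)/C_2\le L/(5C_1).
$$
Proposition 2 gives $\Delta_{\rm F}^2(\hat A,A)\le C\psi(m/L)/n$.

On the exceptional events, $\Delta_{\rm F}(\hat A,A)\le R+\Delta_{\rm F}(\tilde A,A)$. By (A7) and the Cauchy–Schwarz inequality, they contribute at most $Cm/(nq)\le C\eta/(nq)$ to the risk. □

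### *Proof of Theorem* 2

Apply Lemma A1 to a $p$-cycle, comparing the all-positive signing with a signing that has one negative edge. The two matrices satisfy $\Delta_{\rm s}\ge\Delta_{\max}\ge2\rho$. Take $\beta^2=c\log p$ with $c$ small, so that $\rho\le1/6$. Since $1-\tanh x\ge\mathrm e^{-2x}$ for $x\ge0$, Jensen's inequality gives
$$
1-\gamma\ge\exp(-624\beta^2-28\beta)\ge p^{-1/4}.
$$
There is only one nonempty even edge set. The total variation distance for the complete data is thus at most $2q\{\exp(-p^{3/4}/8)+\exp(-3np/4)\}\le1/2$. Le Cam's inequality gives the lower bound.

For the upper bound, let $\hat R$ be the sine-transformed Kendall's tau matrix of the first column, as in Liu et al. (2012), and put $A_1=D_1AD_1$. Hoeffding's inequality gives $E\|\hat R-A_1^{-1}\|_{\max}^2\le C\log p/n$. Let $\hat A\in\mathcal A^d$ minimize $\|\hat A^{-1}-\hat R\|_{\max}$. Both $\hat A$ and $A_1$ have at most $d+1$ nonzero entries per row, each bounded by $\kappa$. The identity $\hat A-A_1=\hat A(A_1^{-1}-\hat A^{-1})A_1$ gives
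$$
\|\hat A-A_1\|_{\rm s}\le(2d+1)\|\hat A-A_1\|_{\max}\le C\|\hat R-A_1^{-1}\|_{\max}.\qquad\square
$$

### *Proof of Theorem* 3

*Lower bound.* Let $V=I_q$. Compare $A=I_p$ with a mixture in which one of $\lfloor p/2\rfloor$ disjoint pairs of rows, chosen uniformly, has correlation $\lambda$, and the directions are uniform. Every alternative belongs to $\mathcal A^d(\lambda)$.

Under independence, the bivariate normal likelihood ratios for correlations $\rho$ and $\rho'$ have expected product $(1-\rho\rho')^{-1}$. The chi-squared divergence is therefore at most
$$
\frac1{\lfloor p/2\rfloor}\Big\{\frac{(1-\lambda^2)^{-n}+(1+\lambda^2)^{-n}}2\Big\}^q\le\frac{\exp(Cqn^2\lambda^4)}{\lfloor p/2\rfloor}\le1
$$
when $\lambda\le c\lambda_*$. The total variation distance is at most $1/2$, which proves the claim.

*Upper bound.* Let $Z\sim N(0,U)$. For distinct $u,v$ outside a set $W$ with $|W|\le d$, put
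$$
g_{uv\mid W}=\det(U_{WW})\,\mathrm{cov}(Z_u,Z_v\mid Z_W).
$$
If $W$ contains all neighbours of $u$, this vanishes for every $v$. Otherwise let $O$ be the set of omitted neighbours. Regressing $Z_u$ on the other coordinates gives
$$
\mathrm{cov}(Z_O,Z_u\mid Z_W)=-\mathrm{var}(Z_O\mid Z_W)A_{Ou}/A_{uu},
$$
so $|g_{uv\mid W}|\ge\kappa^{-d-2}\lambda$ for some $v\in O$.

The function $g=g_{uv\mid W}$ is a minor of $U$. It is therefore a trigonometric polynomial in boundedly many entries of $T$, with bounded coefficients and frequencies. Let $g_N$ be its Taylor polynomial of degree $N$ at zero. When these entries lie in $[-1,1]$, we have $|g-g_N|\le C^N/N!$ and $\|\nabla^jg_N\|_{\rm F}\le C^{j+1}$. Switching by $\sigma$ multiplies both $g$ and $g_N$ by $\sigma_u\sigma_v$.

Put $F(y)=ag_N(y/a)$. As $a\ge1$, Lemma A3 gives $\mathrm{var}(\hat F)\le C$. In each column, the invariant statistic $\hat F^{(1)}\hat F^{(2)}$ has mean $\mu=a^2g_N^2$ and variance at most $C(1+\mu)$.

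Let $\mu_0=C_4(\log p/q)^{1/2}$, where the constants are chosen large in the order $C_3,C_4,C_0$. Then $\mu_0\le1$ and $a^2(g-g_N)^2\le1/q$. Hence $\mu\le\mu_0/4$ if $g=0$, while $\mu\ge\mu_0$ if $|g|\ge\kappa^{-d-2}\lambda$ and $\lambda\ge C\lambda_*$.

Divide the columns into $\lceil C_3\log p\rceil$ groups of nearly equal size. Reject $g=0$ if more than half of the group averages exceed $\mu_0/2$. By the first inequality in (3), each average has variance at most $CC_3(1+\mu)\mu_0^2/C_4^2$. In either of the two cases above, Chebyshev's inequality bounds the probability that it falls on the wrong side by $1/4$. The second inequality in (3) then bounds the error probability of the test by $p^{-d-4}$.

There are at most $p^{d+3}$ tests. For each $u$, select a smallest $W$ for which no test rejects. With probability at least $1-1/p$, this is the neighbourhood of $u$ for every $u$. □
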